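\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\ym}{\mathring{y}_m}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}

\title{\LARGE \bf Kalman-Level Accuracy in Landmark-Inertial SLAM with Intermittent GNSS Can Require Quadratic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear observers for Landmark-Inertial SLAM (LI-SLAM) can map $n$ landmarks with $O(n)$ states, where a Kalman filter uses $O(n^2)$.
This paper asks how much memory is needed to stay within a constant factor of the Kalman map error when the sensors are noisy and both GNSS and the landmark sightings are intermittent.
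Up to logarithmic factors and word length, the worst-case answer is $nk$, where $k$ is the number of landmarks seen per GNSS cycle.
Every estimator needs $\Omega(nk)$ bits, and hence $\Omega(n^2)$ when $k$ is proportional to $n$.
This holds for a robot at rest that sees one landmark at a time, with noise proportional to range, provided that the outages last at least a constant times $k^2$ samples and the landmarks are sufficiently distant.
It is proved for the linearised Gaussian model and, in probability, for the nonlinear model at small noise.
Conversely, in the linearised model, $O(nk\log^3(J+1))$ real numbers suffice for $J$ cycles, provided that the specific force is bounded and is not aligned with the magnetic field while GNSS is received.
\end{abstract}

\section{INTRODUCTION}

In LI-SLAM, a robot estimates its own motion and the positions of $n$ landmarks from an Inertial Measurement Unit (IMU) and body-frame sightings of the landmarks.
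Kalman filters for SLAM \cite{durrant,barrau} carry a covariance matrix with $O(n^2)$ entries.
Recent nonlinear observers converge almost globally with only $O(n)$ states \cite{boughellaba,saha25}.
Saha, van Goor and Banavar \cite{saha26} added a magnetometer and intermittent GNSS to this framework, and they list the quadratic cost among the drawbacks of Kalman filtering.
These convergence results concern exact measurements and permanently visible landmarks.
They leave open whether the saving in memory can be kept, at a bounded loss of accuracy, when the sensors are noisy and the landmarks come and go.

Frese \cite{frese} proposed that an ideal SLAM algorithm should have uncertainty not much larger than the least possible, linear storage and linear update cost.
Sparse information filters \cite{thrun}, covariance intersection \cite{julier}, tree-structured maps \cite{treemap}, inverse Schmidt estimators \cite{rise} and measurement sparsification \cite{doherty} all reduce the cost, but none guarantees the first two requirements for every sequence of observations.
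We know of no earlier proof that those requirements conflict for LI-SLAM.
Quadratic memory bounds are known for streaming linear regression \cite{clarkson,dagan,sharan,openai}.
They use measurements that are dense in the unknowns, whereas a SLAM sighting involves a single landmark.

This paper determines the worst-case memory in terms of the number $k$ of distinct landmarks seen in one cycle of GNSS loss and recovery.
\begin{itemize}
\item Every estimator whose map error is within a constant factor of the Kalman filter's needs $\Omega(nk)$ bits (Theorem~\ref{thm:lower} and Corollary~\ref{cor:ratio}).
The estimator may be nonlinear and randomised, with unlimited computation.
The bound holds for all positive noise levels, with sighting noise proportional to range.
It uses outages of at least a constant times $k^2$ samples, and any scene whose landmarks lie away from the magnetic axis and far enough for parallax during an outage to be negligible.
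It is proved for the linearised model and transfers, in probability, to the nonlinear model at small noise.
\item In the linearised model, $O(nk\log^3(J+1))$ real numbers suffice for $J$ cycles (Theorem~\ref{thm:upper}).
This holds for every scene, and for every trajectory whose specific force is bounded and is not aligned with the magnetic field during the GNSS windows.
\end{itemize}
Thus Frese's first two requirements are incompatible for LI-SLAM once distant landmarks and long outages are admitted.
No lower bound is claimed for scenes of bounded range.

The mechanism is as follows.
The magnetometer leaves one attitude angle undetermined.
During an outage, this angle is referred to whichever distant landmark is in view, and it inherits that landmark's error.
Gravity integrates the angle into the velocity.
When GNSS returns, it therefore reveals the sum of the landmark errors weighted by their viewing times.
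The schedule can be arranged so that it reveals little else.
Each outage then acts as one dense linear measurement, whose $k$ coefficients must be remembered.

Section~\ref{sec:prelim} collects the probabilistic tools and Section~\ref{sec:problem} defines the model.
Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:design} constructs the estimator.
Two technical proofs are given in the appendices.

\section{Preliminaries}\label{sec:prelim}

The Euclidean or Frobenius norm is $|\cdot|$, the semidefinite order is $\preceq$, and $W^+$ is the pseudoinverse of $W$.
A ball of radius $\rho$ in $\mathbb{R}^D$ has volume at most $(2\pi e\rho^2/D)^{D/2}$.

Relative entropy $\KL$ and mutual information $I$ are measured in nats.
We use their chain rules and the following standard facts \cite{cover}.
For any conditional law $Q_{Y|Z}$,
\begin{equation}\label{eq:radius}
I(X;Y|Z)\le \Ex\,\KL(P_{Y|X,Z}\,\|\,Q_{Y|Z}).
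\end{equation}
For any laws $\Prb,\Prb'$ and any event $\mathcal G$, data processing gives
\begin{equation}\label{eq:binary}
\Prb(\mathcal G)\log\frac{1}{\Prb'(\mathcal G)}\le \KL(\Prb\|\Prb')+\log 2 .
\end{equation}

\subsection{Linear Gaussian Data}

The first lemma is the usual duality between estimation error and noise energy.

\begin{lemma}\label{lem:dual}
Let $\mathcal D=A\alpha+C\omega$ be finite-dimensional data, where $\alpha$ is an unknown vector, $\omega$ is white noise on a Hilbert space, and all maps are bounded and linear.
\begin{itemize}
\item[(a)] Suppose that a vector $\psi=\Psi_1\alpha+\Psi_2\omega$ satisfies $|\psi|^2\le c|\omega|^2$ for all deterministic $(\alpha,\omega)$ with $\mathcal D=0$.
Then $\psi$ has a linear estimate from $\mathcal D$ whose error is centred with covariance at most $cI$.
\item[(b)] If $A(\alpha-\alpha')+C\omega_0=0$, then the laws of $\mathcal D$ under $\alpha$ and $\alpha'$ have relative entropy at most $|\omega_0|^2/2$.
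\end{itemize}
\end{lemma}

\begin{proof}
(a) On the subspace $\mathcal D=0$, the vector $\psi$ is a linear function of $\omega$ alone, with operator norm at most $\sqrt c$.
Extend it to a map $\Gamma$ on the whole Hilbert space with the same norm.
Then $\psi-\Gamma\omega$ vanishes whenever $\mathcal D$ does, so it is a linear function of $\mathcal D$.
This estimate has error covariance $\Gamma\Gamma^*\preceq cI$.

(b) We have $A\alpha+C\omega=A\alpha'+C(\omega-\omega_0)$, and shifting white noise by $\omega_0$ costs relative entropy $|\omega_0|^2/2$.
\end{proof}

\subsection{Approximating a Random Matrix}

The next lemma says that a short list of maps cannot imitate a random matrix, even on a very small fraction of inputs.
Its proof takes high moments, a device familiar from memory lower bounds for regression \cite{sharan}.

\begin{lemma}\label{lem:matrix}
Let $d$ be even and let $N$ be a multiple of $d$.
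Let $M\in\mathbb R^{N\times N}$ be block diagonal, with $d\times d$ blocks of independent entries uniform on $[0,1]$.
For a measurable $F:\mathbb R^N\to\mathbb R^N$ and $\delta>0$, define
\[
p_F(M)=\Prb_X\big(|MX/\sqrt d-F(X)|\le\delta\sqrt N\big),
\]
where $X\sim\mathcal N(0,I_N)$.
Then every finite family $\mathcal F$ of such maps satisfies
\[
\Ex\max_{F\in\mathcal F}p_F(M)\le(\#\mathcal F)^{2/d}\,(320\,\delta)^{N/4}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:matrix}.
\end{proof}

\section{Problem Description}\label{sec:problem}

\subsection{LI-SLAM Dynamics and Measurements}

We use the model of \cite{saha26} with Gaussian noise and sampled outputs.
The unit of time is the sampling period.
Given the IMU readings $(\Omega,a)$, the attitude, velocity and position satisfy the Stratonovich equations
\begin{equation}\label{eq:dyn}
\begin{aligned}
dR&=R\,(\Omega\,dt+\varepsilon s_\Omega\circ dB_\Omega)^\times,\\
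dv&=(Ra+g\mathbf e_3)\,dt+\varepsilon s_aR\circ dB_a,\qquad dx=v\,dt,
\end{aligned}
\end{equation}
where $B_\Omega,B_a$ are independent Brownian motions.
The initial state is known.
The solution for $\varepsilon=0$ is the \emph{nominal trajectory} $(\bar R,\bar v,\bar x)$.
The landmarks are $p_i=\bar p_i+\varepsilon z_i$, where the $\bar p_i$ are known and $z=(z_1,\dots,z_n)\sim\mathcal N(0,P_0)$ with $P_0$ positive definite.

At each sample $t=1,2,\dots$, the estimator receives
\begin{equation}\label{eq:meas}
\begin{aligned}
y_m&=R^\top\ym+\varepsilon s_m\nu_m,\\
y_x&=x+\varepsilon s_x\nu_x &&\text{if }\sigma(t)=1,\\
y_i&=R^\top(p_i-x)+\varepsilon s_pr_i\nu_i &&\text{for }i\in\mathcal V(t),
\end{aligned}
\end{equation}
together with $\sigma(t)\in\{0,1\}$ and the labels $\mathcal V(t)$ of the visible landmarks.
Here $\ym$ is the unit magnetic reference, $r_i=|\bar p_i-\bar x(t)|>0$ is the nominal range, and the vectors $\nu$ are independent standard Gaussians.
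The noise levels $s_\Omega,s_a,s_m,s_x,s_p$ are arbitrary positive constants, and $\varepsilon$ is an overall scale.
The map, the noises and the \emph{schedule} $(\sigma,\mathcal V)$ are independent.

Let $f=\bar Ra$ be the nominal specific force, and let $\bar f(t)=\int_{-1}^1(1-|s|)f(t+s)\,ds$.
We assume that $|f|\le f_{\max}$ and fix a constant $\mu>0$.

\begin{definition}[Cycles]\label{def:cycle}
A \emph{window} consists of three samples $t-1,t,t+1$ at which GNSS is available, with $|\ym\times\bar f(t)|\ge\mu$.
A schedule has \emph{$J$ cycles of width $k$} if its samples split into $J$ consecutive blocks, each of which begins and ends with a window and contains sightings of at most $k$ distinct landmarks.
\end{definition}

Cycles of bounded length give a sampled form of the temporal persistence of excitation used in \cite{saha26}.
Throughout, $K$ denotes a constant that may change from line to line and depends only on the noise levels, $f_{\max}$ and $\mu$.

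\subsection{Linearised Model and Noise Energy}

Write $R=\exp(\varepsilon\theta^\times)\bar R$ and $x=\bar x+\varepsilon\xi$.
To first order in $\varepsilon$,
\begin{equation}\label{eq:lin}
d\theta=s_\Omega\bar R\,dB_\Omega,\qquad
d\dot\xi=\theta\times f\,dt+s_a\bar R\,dB_a .
\end{equation}
The \emph{normalised measurements} are obtained by subtracting the nominal values from \eqref{eq:meas}, rotating the body-frame ones by $\bar R$, and dividing by $\varepsilon$.
To first order they are $-\theta\times\ym$, $\xi$ and $z_i-\xi-\theta\times(\bar p_i-\bar x)$, plus noise.
This is the \emph{linearised model}, and its \emph{state} is $(\theta,\xi,\dot\xi)$.
Its Kalman filter computes conditional means and carries $O(n^2)$ numbers.

For a deterministic path $(\theta,\xi)$ on an interval $\mathcal I$ and a map error $z$, define the energy
\begin{align*}
\En_{\mathcal I}={}&\int_{\mathcal I}\Big(\frac{|\dot\theta|^2}{s_\Omega^2}+\frac{|\ddot\xi-\theta\times f|^2}{s_a^2}\Big)dt\\
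&+\sum_{t\in\mathcal I}\Big(\frac{|\theta\times\ym|^2}{s_m^2}+\sigma\frac{|\xi|^2}{s_x^2}\Big)\\
&+\sum_{t\in\mathcal I}\sum_{i\in\mathcal V(t)}\frac{|z_i-\xi-\theta\times(\bar p_i-\bar x)|^2}{s_p^2r_i^2},
\end{align*}
where the sums run over samples.
This is the squared norm of the noise that produces the path and makes all normalised measurements on $\mathcal I$ vanish.
It therefore plays the role of $|\omega|^2$ in Lemma~\ref{lem:dual}, with $\alpha$ consisting of $z$ and the state at the start of $\mathcal I$.

\begin{lemma}\label{lem:window}
If $t-1,t,t+1$ is a window, then $|\theta|^2+|\xi|^2+|\dot\xi|^2\le K\En_{[t-1,t+1]}$ throughout $[t-1,t+1]$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:window}.
\end{proof}

\subsection{Estimators with Bounded Memory}

\begin{definition}[$S$-bit estimator]
An \emph{$S$-bit estimator} has a memory in $\{0,1\}^S$.
At each sample, the new memory is an arbitrary measurable function of the old memory, the data received at that sample, the time and an independent random seed.
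Its estimates are arbitrary measurable functions of the memory, the time and the seed.
\end{definition}

These functions may depend on the nominal trajectory, the $\bar p_i$, all noise parameters and the probability law of the schedule.
None of these is charged to the memory.

\section{Memory Lower Bound}\label{sec:lower}

\subsection{The Scene and the Schedule}\label{sec:scene}

Let $d\ge32$ be even, let $n=2N$ be a multiple of $2d$, let $L\ge2$ be an integer, and set $T=4dL+6$.
The robot is nominally at rest, with $\bar R=I_3$, $\bar x=0$ and $f=-g\mathbf e_3$.
Assume that $\ym$ is not vertical, and set
\[
w=\ym\times f\ne0,\qquad f_{\max}=g,\qquad\mu=|w|.
\]
With $u_i=\bar p_i/r_i$, the scene may be any that satisfies
\begin{equation}\label{eq:scene}
r_i\ge T^3,\qquad\rho_i:=|\ym\times u_i|\ge\tfrac12 .
\end{equation}
The relative errors $q_i=z_i/r_i$ have independent priors $\mathcal N(0,s_0^2I_3)$, where $s_0\ge1$ may be arbitrarily large.
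The \emph{map error} of an estimate is
\[
\err^2=\frac1n\sum_{i=1}^n|\hat q_i-q_i|^2 .
\]
We split $q_i$ orthogonally as
\[
q_i=\beta_i\,\ym\times u_i+q_i^\perp ,
\]
so that $\beta_i$ is the angular error of landmark $i$ about the magnetic axis.

Call $N$ of the landmarks \emph{keys} and the other $N$ \emph{targets}.
Draw $M$ as in Lemma~\ref{lem:matrix}, with rows indexed by targets and columns by keys.
For a target $j$ and each of the $d$ keys $i$ in its block, set
\[
\tau_j=\lceil L\rho_j\sqrt d\,\rceil,\qquad\tau_{ji}=\lceil L\rho_iM_{ji}\rceil .
\]
Each cycle has $T$ samples: three with GNSS, then an outage, then GNSS until the cycle ends.
One landmark is sighted at each sample of an outage, and none at other times.
There are two phases.
\begin{itemize}
\item \emph{Phase 1} has one cycle for each target $j$.
In its outage, the keys of its block are sighted in order, key $i$ for $\tau_{ji}$ samples.
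Then $j$ is sighted for $2\tau_j$ samples, and then the key sightings are repeated in reverse order.
\item \emph{Phase 2} has one cycle for each key.
Its outage consists of $L$ sightings of that key.
\end{itemize}
Every outage has at most $4dL$ samples, so the schedule has $n$ cycles of width $d+1$.
The map error is evaluated at the end of Phase~2.

To assess navigation, we append a \emph{test}: three GNSS samples, followed by an outage of $L$ sightings of one uniformly chosen target.
The \emph{velocity error} is the error in estimating $\dot\xi$ at the last of these samples.

Define the block-diagonal matrix $G$ by $G_{ji}=\tau_{ji}\rho_j/(\rho_i\tau_j)$.
If $i(t)$ denotes the landmark sighted at time $t$, then summing over the Phase~1 outage of target $j$ gives
\begin{equation}\label{eq:sum}
\sum_t\beta_{i(t)}=\frac{2\tau_j}{\rho_j}\Big(\rho_j\beta_j+\sum_iG_{ji}\rho_i\beta_i\Big).
\end{equation}
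Both $\tau_{ji}/\rho_i-LM_{ji}$ and $\tau_j/\rho_j-L\sqrt d$ lie in $[0,2]$.
Hence $|G_{ji}-M_{ji}/\sqrt d|\le2/(L\sqrt d)$, and
\begin{equation}\label{eq:G}
|G-M/\sqrt d|^2\le4N/L^2,\qquad|G|^2\le4N .
\end{equation}

\subsection{Information in One Outage}

In the next two lemmas, time is shifted so that the outage occupies the samples $1,\dots,\ell$, with $\ell<T$, and is preceded by a window.
The first lemma identifies what the outage reveals.

\begin{lemma}\label{lem:reveal}
For all paths and map errors, with $\En=\En_{[-2,\ell]}$,
\begin{align}
\sum_{t=1}^\ell|q_{i(t)}^\perp|^2&\le K\En,\label{eq:perp}\\
\Big|\dot\xi(\ell)-w\sum_{t=1}^\ell\beta_{i(t)}\Big|^2&\le K\ell\,\En.\label{eq:vel}
\end{align}
If a window follows the outage, then also
\begin{equation}\label{eq:check}
\Big|\sum_{t=1}^\ell\beta_{i(t)}\Big|^2\le K\ell\,\En_{[-2,\ell+3]} .
\end{equation}
\end{lemma}

\begin{proof}
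By Lemma~\ref{lem:window}, the state at time $0$ has norm at most $K\sqrt{\En}$.
Integration and the Cauchy--Schwarz inequality give $|\theta|\le K\sqrt{\ell\En}$ and $|\xi|\le K\ell^{5/2}\sqrt{\En}$ on $[0,\ell]$.
By \eqref{eq:scene}, it follows that $\sum_t|\xi(t)|^2/r_{i(t)}^2\le K\En$.

Let $\phi=\ym^\top\theta$, so that $|\theta-\phi\,\ym|=|\theta\times\ym|$.
The magnetometer and landmark terms of the energy now give
\[
\sum_{t=1}^\ell|q_{i(t)}-\phi(t)\,\ym\times u_{i(t)}|^2\le K\En .
\]
This proves \eqref{eq:perp}.
Since $\rho_i\ge1/2$, it also gives $\sum_t|\theta(t)-\beta_{i(t)}\ym|^2\le K\En$.
Therefore each of the differences
\begin{gather*}
\dot\xi(\ell)-\int_0^\ell\theta\times f\,dt,\qquad
\int_0^\ell\theta\,dt-\sum_{t=1}^\ell\theta(t),\\
\sum_{t=1}^\ell\theta(t)-\ym\sum_{t=1}^\ell\beta_{i(t)}
\end{gather*}
has norm at most $K\sqrt{\ell\En}$, the second being bounded by $\int_0^\ell|\dot\theta|\,dt$.
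Combining them proves \eqref{eq:vel}.

If a window follows, then Lemma~\ref{lem:window} and integration over $[\ell,\ell+1]$ give $|\dot\xi(\ell)|^2\le K\En_{[-2,\ell+3]}$.
Together with \eqref{eq:vel}, this proves \eqref{eq:check}.
\end{proof}

The second lemma shows that the remaining angular errors can be hidden at a cost independent of the viewing times.

\begin{lemma}\label{lem:hide}
Suppose that each landmark is sighted in at most two stretches of consecutive samples, and that $q^\perp=0$.
Then there is a path with zero state at time $0$ such that
\[
\En_{[0,\ell]}\le K\sum_{i\text{ sighted}}\beta_i^2 .
\]
If, in addition, $i(t)=i(\ell+1-t)$ for all $t$ and $\sum_t\beta_{i(t)}=0$, then the path returns to the zero state at time $\ell+1$, and the same bound holds for $\En_{[0,\ell+1]}$.
\end{lemma}

\begin{proof}
Let $\phi$ interpolate linearly the values $\phi(t)=\beta_{i(t)}$ for $t=1,\dots,\ell$ and $\phi(0)=\phi(\ell+1)=0$.
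Define
\[
\theta=\phi\,\ym,\qquad\xi=\chi w,\qquad\ddot\chi=\phi,\quad\chi(0)=\dot\chi(0)=0 .
\]
The accelerometer and magnetometer terms vanish.
The function $\phi$ varies only at the ends of the stretches, so $\int\dot\phi^2\,dt\le8\sum_i\beta_i^2$.
Each landmark residual equals $-\xi(t)$, and $|\chi|\le T^2\max_i|\beta_i|$.
By \eqref{eq:scene}, the landmark terms total at most $K\sum_i\beta_i^2$.

Under the additional hypotheses,
\[
\dot\chi(\ell+1)=\int_0^{\ell+1}\phi\,dt=\sum_t\beta_{i(t)}=0 .
\]
By the symmetry of $\phi$, also $\chi(\ell+1)=\frac{\ell+1}{2}\int_0^{\ell+1}\phi\,dt=0$.
The measurement terms at time $\ell+1$ therefore vanish.
\end{proof}

\subsection{Estimator Analysis}

Let $c_i=\ym\times u_i/\rho_i$.
Since $s_0\ge1$, the prior can be realised as
\begin{equation}\label{eq:split}
q_i=q_i^0+d^{-1/2}Z_ic_i ,
\end{equation}
where $Z\sim\mathcal N(0,I_n)$ and $q^0$ is an independent Gaussian vector.
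Write $X$ and $Y$ for the key and target parts of $Z$.

Let $W$ be the memory of an $S$-bit estimator at the end of Phase~1, and let $\zeta$ be the state at that time.
Let $V$ consist of $q^0$, $\zeta$, the seed and all the noise of Phase~2.
The length of Phase~1 is fixed and \eqref{eq:lin} does not involve the map, so $V$ is independent of $(M,Z)$.
Finally, run all $N$ possible tests from the state at the end of Phase~2, with independent noises, and let $\mathcal C$ be their measurements.
Every estimate made after Phase~1, in any of these tests or before them, is a function of $(W,V,X,\mathcal C)$.

\begin{lemma}\label{lem:core}
There is a $\delta_0\in(0,1/2]$, depending only on the noise levels, $g$ and $\ym$, with the following property.
If
\begin{equation}\label{eq:budget}
1/L\le\delta\le\delta_0,\qquad S\le\frac{nd}{64}\log_2\frac1\delta ,
\end{equation}
then, in the linearised model, every $\hat Y=\Phi(W,V,X,\mathcal C)$ with $\Phi$ measurable satisfies
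\[
\Prb\big(|\hat Y-Y|\le2\delta\sqrt N\big)\le1/5 .
\]
\end{lemma}

\begin{proof}
Let $b=Y+GX$, let $\mathcal D$ be the measurements of Phase~1, and set $\mathcal A=(M,b,V,\mathcal D)$.
The memory $W$ is a function of $\mathcal A$.
Let $\Prb$ be the law of $(\mathcal A,X,\mathcal C)$.
Define a second law $\Prb'$ under which $\mathcal A$ has the same marginal, $\mathcal C$ is generated from $V$ and fresh noise with $Y$ replaced by zero, and $X\sim\mathcal N(0,I_N)$ is independent of both.

\emph{Step 1: $\KL(\Prb\|\Prb')\le KN$.}
By independence and the chain rule,
\[
I(X;\mathcal A)=I(X;b\,|M)+I(X;\zeta,\mathcal D\,|M,b,q^0).
\]
The first term is $\frac12\Ex\log\det(I+GG^\top)\le2N$, by \eqref{eq:G}.

For the second, let $Z'=\Ex[Z\,|M,b]$.
Its key and target parts also satisfy $Y'+GX'=b$.
The maps obtained from $Z$ and $Z'$ in \eqref{eq:split} differ by a map with $q^\perp=0$ and angles
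\[
\beta_i=\frac{Z_i-Z_i'}{\rho_i\sqrt d},\qquad\Ex\beta_i^2\le\frac4d .
\]
By \eqref{eq:sum}, these angles sum to zero over every outage of Phase~1.
Use the path of Lemma~\ref{lem:hide} in each outage, and the zero path elsewhere.
The resulting path starts and ends at the zero state, so the corresponding noise shift compensates the change of map in both $\mathcal D$ and $\zeta$.
There are $N$ outages, each with $d+1$ landmarks, so its expected energy is at most $KN$.
Lemma~\ref{lem:dual}(b) and \eqref{eq:radius} give $I(X;\zeta,\mathcal D\,|M,b,q^0)\le KN$.

Finally, $(\mathcal A,X)$ determines $Y$ and the state at the start of the tests.
By the first part of Lemma~\ref{lem:hide} and Lemma~\ref{lem:dual}(b), the conditional laws of $\mathcal C$ under $\Prb$ and $\Prb'$ have relative entropy at most $K|Y|^2/d$.
Adding its expectation to $I(X;\mathcal A)$ proves the claim.

\emph{Step 2: an estimate of $Y$ yields one of $MX$.}
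The ball of radius $10\sqrt N$ in $\mathbb R^N$ has a $\delta\sqrt N$-net with at most $(21/\delta)^N$ points.
Let $\hat b$ be the net point nearest to $b$, and define
\[
\mathcal G=\big\{|MX/\sqrt d-\hat b+\Phi(W,V,X,\mathcal C)|\le12\delta\sqrt N\big\}.
\]
By \eqref{eq:G} and \eqref{eq:budget}, under $\Prb$,
\[
\Ex|b|^2\le5N,\qquad\Ex|(G-M/\sqrt d)X|^2\le4\delta^2N .
\]
Markov's inequality shows that, with probability at least $9/10$, both $|\hat b-b|\le\delta\sqrt N$ and $|(G-M/\sqrt d)X|\le9\delta\sqrt N$.
Since $GX=b-Y$,
\begin{equation}\label{eq:reduce}
\Prb\big(|\hat Y-Y|\le2\delta\sqrt N\big)\le\Prb(\mathcal G)+1/10 .
\end{equation}

\emph{Step 3: $\mathcal G$ is very unlikely under $\Prb'$.}
Under $\Prb'$, the matrix $M$ is independent of $(V,\mathcal C)$.
Given $(V,\mathcal C)$, the map $X\mapsto\hat b-\Phi(W,V,X,\mathcal C)$ belongs to a fixed family of at most $2^S(21/\delta)^N$ maps.
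The member is selected by $\mathcal A$, which is independent of $X$.
Lemma~\ref{lem:matrix} gives
\[
\Prb'(\mathcal G)\le2^{2S/d}(21/\delta)^{2N/d}(3840\,\delta)^{N/4}\le(10\,\delta^{1/8})^N,
\]
where we used $2^{2S/d}\le\delta^{-N/16}$ and $d\ge32$.
For $\delta_0$ small enough, \eqref{eq:binary} and Step~1 now give
\[
\Prb(\mathcal G)\le\frac{KN+\log2}{N\log\big(\delta^{-1/8}/10\big)}\le\frac1{10}.
\]
The result follows from \eqref{eq:reduce}.
\end{proof}

\begin{thm}\label{thm:lower}
Consider the scene and the random schedule of Section~\ref{sec:scene}.
There is a $K_0\ge1$, depending only on the noise levels, $g$ and $\ym$, such that the following hold whenever $\delta$ and $S$ satisfy \eqref{eq:budget}.
Items (i)--(iii) concern the linearised model.
\begin{itemize}
\item[(i)] For every $M$, the Kalman filter has $\Ex\,\err^2\le K_0/L$ and mean-square velocity error at most $K_0L$.
\item[(ii)] Every $S$-bit estimator has $\err^2>\delta^2/d$ with probability at least $4/5$.
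\item[(iii)] Every $S$-bit estimator has mean-square velocity error at least $\delta^2L^2/(K_0d)-L$.
\item[(iv)] Fix all parameters except $\varepsilon$.
For all sufficiently small $\varepsilon$, in the nonlinear model \eqref{eq:dyn}--\eqref{eq:meas}, every $S$-bit estimator has $\err^2>\delta^2/d$ with probability at least $3/4$.
The Kalman filter of item (i), applied to the normalised measurements, has $\err^2\le5K_0/L$ with probability at least $3/4$.
\end{itemize}
\end{thm}

\begin{proof}
\underline{Proof of item (i)}:
Let $\gamma_{\rm key}$ and $\gamma_{\rm tar}$ collect the numbers $\rho_i\beta_i$ for the keys and the targets, and set
\[
\psi=(\gamma_{\rm tar}+G\gamma_{\rm key},\ \gamma_{\rm key},\ q^\perp).
\]
In Phase~1, apply \eqref{eq:check} and \eqref{eq:sum} with $\ell\le4dL$ and $\tau_j/\rho_j\ge L\sqrt d$.
In Phase~2, apply \eqref{eq:check} with $\ell=L$.
In both, apply \eqref{eq:perp}, noting that every landmark is sighted at least $L$ times.
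Summing over the cycles gives $|\psi|^2\le(K/L)\En$, where $\En$ is the energy of both phases.

By Lemma~\ref{lem:dual}(a), $\psi$ has an estimate with error covariance at most $(K/L)I$.
The resulting estimate of $q$ has total mean-square error at most $(K/L)(4n+|G|^2)\le Kn/L$.

In the test of target $j$, \eqref{eq:vel} and Lemma~\ref{lem:dual}(a) show that
\begin{equation}\label{eq:test}
\psi_j=\dot\xi(L)-L\beta_jw
\end{equation}
has an estimate $\hat\psi_j$ from the test measurements alone, with mean-square error at most $KL$.
Averaged over $j$, the mean-square error in $\beta_j$ is at most $K/L$.
Hence $\dot\xi(L)$ can be estimated with mean-square error at most $KL$.
The Kalman filter does at least as well as these estimates.

\underline{Proof of item (ii)}:
For each target, set $\hat Y_j=\sqrt d\,c_j^\top(\hat q_j-q_j^0)$.
This is a function of $(W,V,X)$, and $|\hat Y-Y|^2\le2Nd\,\err^2$.
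Thus $\err^2\le\delta^2/d$ implies $|\hat Y-Y|\le2\delta\sqrt N$, and Lemma~\ref{lem:core} applies.

\underline{Proof of item (iii)}:
Let $\hat v_j$ be the estimate of $\dot\xi(L)$ in test $j$, and let $e_v$ be the mean-square velocity error.
Set
\[
\hat\beta_j=\frac{w^\top(\hat v_j-\hat\psi_j)}{L|w|^2},\qquad
\hat Y_j=\sqrt d\,(\rho_j\hat\beta_j-c_j^\top q_j^0).
\]
Then $\hat Y$ is a function of $(W,V,X,\mathcal C)$, and \eqref{eq:test} gives $\Ex|\hat Y-Y|^2\le KNd(e_v+L)/L^2$.
Lemma~\ref{lem:core} gives $\Ex|\hat Y-Y|^2\ge3\delta^2N$.
Comparing the two bounds proves the claim.

\underline{Proof of item (iv)}:
Drive the nonlinear and linearised models by the same $(M,z,B_\Omega,B_a)$.
Given these variables, the finitely many normalised measurements are Gaussian in both models, with the same nonsingular covariance.

On a finite horizon, the solution of a stochastic differential equation whose coefficients are smooth in the state and in $\varepsilon$, with bounded derivatives, is differentiable in mean square at $\varepsilon=0$, and the derivative solves the linearised equation \cite[Ch.~2]{freidlin}.
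This applies to \eqref{eq:dyn}, whose coefficients are affine in the state, with $R$ bounded.
Hence the difference between the two conditional means tends to zero in probability.
The conditional total variation distance does so too, and it is bounded by one.

The joint law of $M$, $z$ and the normalised measurements therefore converges in total variation to that of the linearised model.
Normalisation is a known bijection at each sample and uses no memory.
Once the distance is below $1/20$, item (ii) gives the first claim for all $S$-bit estimators at once.
Item (i) and Markov's inequality give the second.
\end{proof}

\begin{corollary}\label{cor:ratio}
In the linearised model and the setting of Section~\ref{sec:scene}, suppose that an $S$-bit estimator has mean-square map error at most $C\ge1$ times that of the Kalman filter, for every $M$.
\begin{itemize}
\item[(a)] If $L\ge2CK_0d/\delta_0^2$, then $S>nd/64$.
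\item[(b)] If $L\ge\max\{\delta_0^{-4},(2CK_0d)^2\}$, then $S>\frac{nd}{256}\log_2L$.
\end{itemize}
\end{corollary}

\begin{proof}
Take $\delta=\delta_0$ in case (a) and $\delta=L^{-1/4}$ in case (b).
If the bound on $S$ failed, then \eqref{eq:budget} would hold.
Items (i) and (ii) would give $4\delta^2/(5d)\le CK_0/L$, contrary to the hypothesis on $L$.
\end{proof}

For $d=n/2$, case (a) shows that cycles of length $O(Cn^2)$ force more than $n^2/128$ bits.
Case (b) shows that, with longer cycles, $\Omega(n^2)$ \emph{words} are needed even if each word has $O(\log T)$ bits.
In particular, no observer with $O(n)$ states stored at that precision stays within a fixed factor of the Kalman filter on all these instances, whatever its architecture or gains.

\section{Estimator Design}\label{sec:design}

We return to an arbitrary nominal trajectory, scene and prior, and work in the linearised model.
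The estimator forms an independent local map in each cycle, as in submap joining \cite{huang}.
It compresses these maps by spectral sparsification \cite{bss}, arranged in the binary merging scheme of \cite{bentley}.

\subsection{Separation of the Cycles}

Define $Q$ by $z^\top Qz=\min\En$, where the energy covers the whole schedule and the minimum is over paths with zero initial state.
This is the Fisher information of the map, so the Kalman map covariance is
\[
P_{\rm KF}=(P_0^{-1}+Q)^{-1}.
\]
Let $\mathcal I_j$ run from the first to the last sample of cycle $j$.
Define $z^\top Q_jz=\min\En_{\mathcal I_j}$, with the initial state left free.

\begin{lemma}\label{lem:cut}
Suppose that the schedule has $J$ cycles of width $k$.
\begin{itemize}
\item[(a)] The measurements of cycle $j$ yield a statistic $\eta_j=Q_jz+\omega_j$, where the $\omega_j\sim\mathcal N(0,Q_j)$ are independent of each other and of $z$.
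The pair $(Q_j,\eta_j)$ is supported on at most $3k$ coordinates, and it can be computed while carrying $O(k^2)$ numbers.
\item[(b)] $Q\preceq\kappa\sum_jQ_j$, where $\kappa\ge1$ depends only on the noise levels, $f_{\max}$ and $\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) After whitening, the measurements of the cycle are $\mathcal D_j=Az+B\zeta_j+\omega$.
Here $\zeta_j$ is the state at the start of $\mathcal I_j$, and $\omega$ is standard Gaussian and depends only on the noise in $\mathcal I_j$.
Let $\Pi$ project onto the orthogonal complement of the range of $B$.
Then $Q_j=A^\top\Pi A$, and $\eta_j=A^\top\Pi\mathcal D_j$ has the stated law.
Only the columns of $A$ that belong to sighted landmarks are nonzero.
The pair is obtained by eliminating the successive robot states from the least-squares problem of the cycle, that is, by an information filter on at most $9+3k$ variables.

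(b) Fix $z$ and take a minimising path on each $\mathcal I_j$.
By Lemma~\ref{lem:window}, both of its end states have squared norm at most $Kz^\top Q_jz$.
Join consecutive paths across the unit gaps between the cycles, with $\theta$ linear and $\xi$ cubic.
Join the zero state at time $0$ to the first path in the same way.
Since $|f|\le f_{\max}$, each join adds at most $K$ times the sum of the squared norms of its end states.
The total energy is therefore at most $K\sum_jz^\top Q_jz$.
\end{proof}

\subsection{Compression and Error Analysis}

We use the theorem of Batson, Spielman and Srivastava \cite{bss} in the following form.
For $H=\sum_la_la_l^\top$ with $a_l\in\mathbb R^D$, and $0<\lambda<1$, there are weights $\varpi_l\ge0$, of which $O(D/\lambda^2)$ are nonzero, such that $\tilde H=\sum_l\varpi_la_la_l^\top$ satisfies
\begin{equation}\label{eq:bss}
(1-\lambda)H\preceq\tilde H\preceq H .
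\end{equation}

\begin{thm}\label{thm:upper}
Consider the linearised model with $|f|\le f_{\max}$.
There is an estimator which, given $J$ and told when each cycle ends, has the following properties on every schedule with $J$ cycles of width $k$, where $1\le k\le n$.
\begin{itemize}
\item[(i)] It carries $O(nk\log^3(J+1))$ real numbers and labels from one sample to the next.
\item[(ii)] Its final map estimate satisfies
\[
\Ex(\hat z-z)(\hat z-z)^\top\preceq2\kappa P_{\rm KF},
\]
where $\kappa$ is the constant of Lemma~\ref{lem:cut}.
In particular, the factor is independent of $n$, $k$, $J$, the scene and the lengths of the outages.
\end{itemize}
\end{thm}

\begin{proof}
A \emph{summary} of a set of cycles is a pair $(H,\eta)$ with two properties.
First, $H$ is determined by the schedule and is stored as a sum of terms $aa^\top$, each $a$ having at most $3k$ nonzero entries.
Second, $\eta-Hz$ is a linear function of the $\omega_j$ of those cycles, with covariance at most $H$.
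By Lemma~\ref{lem:cut}(a), $(Q_j,\eta_j)$ is a summary with at most $3k$ terms.

The sum of summaries of disjoint sets of cycles is a summary, by independence.
To \emph{reduce} a summary, take $\tilde H$ from \eqref{eq:bss} and set $\tilde\eta=\tilde HH^+\eta$.
Since $\tilde H\preceq H$, we have $\tilde HH^+H=\tilde H$.
Thus $\tilde\eta-\tilde Hz=\tilde HH^+(\eta-Hz)$ has covariance at most $\tilde HH^+\tilde H\preceq\tilde H$, and the result is again a summary.

Let $h=\lceil\log_2(J+1)\rceil$ and $\lambda=1/(2h)$.
At the end of cycle $j$, insert $(Q_j,\eta_j)$ at level $0$.
Whenever two summaries occupy the same level, add them, reduce the sum and place it one level higher.
At the end, add all stored summaries to obtain $(H,\eta)$, and output
\[
\hat z=(P_0^{-1}+H)^{-1}\eta .
\]

\underline{Proof of item (i)}:
At most $h$ summaries are stored.
Each has $O(nh^2)$ terms of size $O(k)$ and one vector of length $3n$.
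The current cycle needs $O(k^2)=O(nk)$ further numbers.

\underline{Proof of item (ii)}:
Each cycle passes through at most $h$ reductions.
By Lemma~\ref{lem:cut}(b),
\[
H\succeq(1-\lambda)^h\sum_jQ_j\succeq\frac{Q}{2\kappa}.
\]
The error is $(P_0^{-1}+H)^{-1}\big((\eta-Hz)-P_0^{-1}z\big)$, and the two terms in the last factor are independent and centred.
Its covariance is therefore at most $(P_0^{-1}+H)^{-1}\preceq2\kappa P_{\rm KF}$.
\end{proof}

The schedules of Section~\ref{sec:scene} satisfy the hypotheses of Theorem~\ref{thm:upper} with $J=n$ and $k=d+1$.
The two bounds therefore agree up to the factor $\log^3n$ and the word length.
Theorem~\ref{thm:upper} counts only the numbers carried between samples.
It does not bound the computation or workspace within an update, and it does not analyse rounding.

\section{Conclusion}

This paper showed that GNSS outages have a cost in memory as well as in accuracy.
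In the worst case, staying within a constant factor of the Kalman map error takes about $k$ stored numbers per landmark, where $k$ is the number of landmarks seen per GNSS cycle.
With distant landmarks and long outages, the total is quadratic in the size of the map, even for a robot at rest that sees one landmark at a time.
Observers of linear size can converge on exact data, but at logarithmic precision none can be uniformly competitive on noisy data.
When $k$ is small, the GNSS windows and the magnetometer separate the cycles, and nearly linear memory suffices in the linearised model.
The memory needed for scenes of bounded range, and the best update time at the memory of Theorem~\ref{thm:upper}, are not settled here.

\appendices

\section{Proof of Lemma \ref{lem:matrix}}\label{app:matrix}

Set $h=d/2$ and fix $F$.
Let $\mathbf X\in\mathbb R^{N\times h}$ have independent standard Gaussian columns $X_1,\dots,X_h$.
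Then $\Ex\,p_F(M)^h$ is the probability that
\[
|MX_l/\sqrt d-F(X_l)|\le\delta\sqrt N\quad\text{for all }l .
\]
Let $p(\mathbf X)$ be this probability conditional on $\mathbf X$.
On this event, $M\mathbf X/\sqrt d$ lies in a ball of radius $\delta\sqrt{Nh}$ in $\mathbb R^{Nh}$ whose centre depends only on $\mathbf X$.
The ball has volume at most $(\sqrt{2\pi e}\,\delta)^{Nh}$.

The uniform density on $[0,1]^d$ is at most $e^{\pi d/4}$ times the Gaussian density $\exp(-\pi|u-\tfrac12\mathbf 1_d|^2)$.
For a block $B$, let $\mathbf X_B\in\mathbb R^{d\times h}$ consist of the corresponding rows of $\mathbf X$, and set $\Delta_B=\det(\mathbf X_B^\top\mathbf X_B/d)$.
Given $\mathbf X$, the rows of $M\mathbf X/\sqrt d$ are independent, and each row in block $B$ has density at most $e^{\pi d/4}\Delta_B^{-1/2}$.
Since $\sqrt{2\pi e}\,e^{\pi/2}<20$,
\[
p(\mathbf X)\le(20\delta)^{Nh}\prod_B\Delta_B^{-d/2}.
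\]
A probability is at most its fourth root, so
\begin{equation}\label{eq:root}
p(\mathbf X)\le(20\delta)^{Nh/4}\prod_B\Delta_B^{-h/4}.
\end{equation}

By Gram--Schmidt orthogonalisation, $\Delta_B$ is a product of $h$ independent variables $\chi^2_{d-l}/d$, for $l=0,\dots,h-1$.
Each stochastically dominates $\chi_h^2/d$.
The volume bound for balls gives $\Prb(\chi_h^2/d\le u)\le(2eu)^{h/2}$.
Hence $U=(2e\chi_h^2/d)^{-h/4}$ satisfies $\Prb(U\ge u)\le u^{-2}$, and $\Ex U\le2$.
It follows that
\[
\Ex(\chi_h^2/d)^{-h/4}\le2(2e)^{h/4}\le2^d .
\]
The product in \eqref{eq:root} contains $hN/d$ independent factors of this kind.
Therefore
\[
\Ex\,p_F(M)^h\le(20\delta)^{Nh/4}2^{Nh}=(320\delta)^{Nh/4}.
\]
Finally, Jensen's inequality gives
\[
\Big(\Ex\max_Fp_F\Big)^h\le\sum_{F\in\mathcal F}\Ex\,p_F^h\le(\#\mathcal F)(320\delta)^{Nh/4},
\]
and taking $h$-th roots completes the proof.

\section{Proof of Lemma \ref{lem:window}}\label{app:window}

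Let $\En=\En_{[t-1,t+1]}$.
The gyroscope term gives $|\theta(s)-\theta(t)|\le K\sqrt{\En}$ on the interval.
We have the identity
\[
\xi(t+1)-2\xi(t)+\xi(t-1)=\int_{-1}^1(1-|s|)\,\ddot\xi(t+s)\,ds .
\]
By the GNSS terms, its left side has norm at most $K\sqrt{\En}$.
By the accelerometer term and $|f|\le f_{\max}$, its right side is within $K\sqrt{\En}$ of $\theta(t)\times\bar f(t)$.
Thus $|\theta(t)\times\bar f(t)|\le K\sqrt{\En}$.

The magnetometer term gives $|\theta(t)-\phi\,\ym|\le K\sqrt{\En}$ for $\phi=\ym^\top\theta(t)$.
Hence $\mu|\phi|\le|\phi\,\ym\times\bar f(t)|\le K\sqrt{\En}$, and so $|\theta|\le K\sqrt{\En}$ on the whole interval.

The accelerometer term now bounds the $L^2$ norm of $\ddot\xi$ by $K\sqrt{\En}$.
The mean of $\dot\xi$ over $[t,t+1]$ is $\xi(t+1)-\xi(t)$, which has norm at most $K\sqrt{\En}$.
Integrating gives the same bound for $\dot\xi$, and then for $\xi$, throughout the interval.

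\end{document}
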